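\documentclass[twocolumn,showkeys,pra]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\sw}{\mathsf{S}}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\title{The feedback cost of optical quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{trade-off coding, bosonic channels, feedback, secret key,
repeaterless bound}

\begin{abstract}
A pure-loss optical channel of transmissivity $\eta\leq1/2$ yields neither
entanglement nor secret key unless the receiver talks back to the sender. The
optimal rates are known when this feedback is absent and when it is unlimited.
In this letter, we bound the trade-off between these extremes for arbitrary
adaptive protocols, with public feedback at rate $F$ and no limit on photon
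number or forward public communication. For all sufficiently small $\eta$ and
all $F$, both capacities lie within a factor $9/4$ of $\eta x\ln(1+1/x)$. Here
$x=F/h(\eta)$, $h$ is the binary entropy, and rates are in nats per mode. In
particular, any protocol that reaches a fixed fraction of the repeaterless
bound at high loss must send back $\Omega(\log(1/\eta))$ bits per secret bit,
the order that single-photon key distribution spends on sifting. For every
fixed $0<\eta<1/2$, we also find the exact low-feedback law: both capacities
are asymptotic to $F\ln(1/F)/\ln[(1-\eta)/\eta]$ as $F\to0$.
\end{abstract}
\maketitle

Shannon showed that feedback does not raise the capacity of a memoryless
classical channel~\cite{S56}. Optical quantum communication, in contrast,
depends on feedback. A pure-loss channel of transmissivity $\eta$ has quantum
and private capacity $Q_0=\max\{0,\ln[\eta/(1-\eta)]\}$~\cite{WPG07,WQ18},
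which vanishes once half of the light is lost. Key distribution over longer
distances works because the receiver sends messages back, for example to report
which photons arrived or to perform reverse reconciliation~\cite{G03}.

The value of \emph{unlimited} feedback is well understood. Reverse coherent
information gives the rate $-\ln(1-\eta)$ for both entanglement and secret
key~\cite{PGBL09}. Takeoka, Guha, and Wilde proved that the rate must fall
linearly with $\eta$~\cite{TGW14}, and Pirandola \textit{et al.}\ showed that
$-\ln(1-\eta)$ is optimal~\cite{PLOB17,WTB17}. This is the repeaterless bound.
Its counterpart under a photon-number constraint was found
recently~\cite{P26,FMGL26}. These converses place no charge on classical
messages, so they say nothing about how much feedback a good protocol needs.

Trade-off coding does charge for classical resources. Wilde, Hayden, and Guha
derived rate regions for the pure-loss channel that account for bits, qubits,
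and ebits, or for public bits, private bits, and secret
key~\cite{WHG12a,WHG12b}. They had far-field key distribution in mind as an
application. All communication in their regions runs forward, however, so the
regions contain no net key at the losses typical of such links. The missing
coordinate is the feedback rate. Key agreement with limited discussion has been
studied at length for classical sources~\cite{CN00,T13,LCV17}, and the
communication spent by specific distillation protocols is
known~\cite{DW05,HOW07}. We know of no earlier converse for the optical channel
that depends on the feedback rate. One obstacle is that a single feedback bit
can be worth arbitrarily many ebits, since it can herald the arrival of a
photon spread over arbitrarily many modes.

In this letter, we prove such a converse for all adaptive protocols. At high
loss, it determines the whole trade-off to within a constant factor and shows
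that feedback of order $\eta\ln(1/\eta)$ is necessary for a key rate of order
$\eta$. The logarithmic overhead of sifting therefore cannot be removed by
brighter signals, quantum memories, joint measurements, or further rounds of
discussion. At any fixed $\eta<1/2$, the converse gives the exact leading
behavior for small feedback rates.

\textit{Trading feedback for entanglement and secret key}---The channel from
Alice to Bob is defined by the isometry
$V_\eta\ket{\alpha}^A=\ket{\sqrt\eta\,\alpha}^B\ket{\sqrt{1-\eta}\,\alpha}^E$
on coherent states, with $0<\eta<1$. The eavesdropper Eve receives $E$. We use
natural logarithms and write $g(N)=(N+1)\ln(N+1)-N\ln N$ and
$h(\eta)=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$.

Alice and Bob begin in a product state. They interleave $n$ channel uses with
arbitrary local instruments and finitely many rounds of public discussion.
Their photon numbers and memories are unrestricted, and Alice's messages may
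come from any countable alphabets. Bob's alphabets are finite and may depend on
earlier messages, but the product of their sizes along any transcript is at
most $L$. Finally, each party outputs a value in $\{1,\ldots,d\}$. We call this
an $(n,d,L,\varepsilon)$ \emph{key protocol} if the final state is within trace
distance $\varepsilon$ of one in which the two values are equal, uniform, and
independent of the pair formed by $E^n$ and the transcript.

The secret-key capacity $K(\eta,F)$ is the supremum of $\liminf n^{-1}\ln d$
over sequences of protocols with $\varepsilon\to0$ and
$\limsup n^{-1}\ln L\leq F$. The quantum capacity $Q(\eta,F)$ is defined in the
same way, with a maximally entangled state of rank $d$ as the target. Measuring
that state gives a key, so $Q\leq K$.

An achievable region follows from the hashing protocol~\cite{DW05,HOW07}. Given
many copies of a finite-dimensional pure state on $RBE$, a single message from
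$B$ to $R$ at any rate above $I(B;E)$ distills entanglement at any rate below
$H(R)-H(E)$. Let Alice keep one arm $R$ of a two-mode squeezed vacuum with mean
photon number $N$ and transmit the other, as in Ref.~\cite{PGBL09}. Then all
rate pairs with
\begin{align}
Q&\leq g(N)-g((1-\eta)N),\nonumber\\
F&\geq g(\eta N)+g((1-\eta)N)-g(N)\label{eq:region}
\end{align}
are achievable. To meet the dimension requirement, truncate the photon number
and use the continuity of entropy at bounded energy~\cite{W16}.

By concavity, the first right-hand side is at least $\eta Ng'(N)$. The second
is at most $Nh(\eta)$. Indeed, the terms $-y\ln y$ in $g(y)$ contribute exactly
$Nh(\eta)$, and the function $(1+y)\ln(1+y)$ is superadditive. Hence, for all
$F>0$,
\begin{equation}
Q(\eta,F)\geq\eta f\!\left(\frac{F}{h(\eta)}\right),\quad
f(x)\equiv x\ln\!\left(1+\frac1x\right).\label{eq:lower}
\end{equation}

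Our main result bounds every protocol from the other side. For $0<u\leq r<1$,
put
\begin{equation}
\theta=\frac{\ln r}{\ln u}\in(0,1],\qquad C=\frac{1+ru}{1-u}.
\label{eq:theta}
\end{equation}

\begin{theorem}\label{thm:main}
Every $(n,d,L,\varepsilon)$ key protocol obeys the following bounds.

(a) If $\eta\neq1/2$ and $r=\min\{\frac{\eta}{1-\eta},\frac{1-\eta}{\eta}\}$,
then for all $u\in(0,r]$,
\begin{equation}
(1-\varepsilon)^2\leq L\left(e^{nQ_0}C^n/d\right)^\theta.\label{eq:a}
\end{equation}

(b) If $\eta<1/3$ and $r=\frac{2\eta}{1-\eta}$, then for all $u\in(0,r]$,
\begin{equation}
(1-\varepsilon)^2\leq2L^{1-\theta}\left(C^n/d\right)^\theta.\label{eq:b}
\end{equation}
\end{theorem}

The proof is in the Appendix. With the respective values of $r$, the two parts
give
\begin{align}
K(\eta,F)&\leq Q_0+F\,\frac{\ln(1/u)}{\ln(1/r)}+\ln C,\label{eq:Ka}\\
K(\eta,F)&\leq F\,\frac{\ln(r/u)}{\ln(1/r)}+\ln C.\label{eq:Kb}
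\end{align}
At key rates above either bound, the error tends to one exponentially in $n$.
The case $L=1$ of part~(a) contains the strong converse for the unassisted
quantum capacity at $\eta\neq1/2$, which is due to Wilde~\cite{W26}. Both
bounds also hold for thermal-noise channels of transmissivity $\eta$ when Eve
holds the full purification, because Bob could add the thermal noise himself.

\textit{A rule of thumb for high-loss links}---For small $\eta$, the bounds
(\ref{eq:lower}) and (\ref{eq:Kb}) depend on the feedback through the same
combination $x=F/h(\eta)$. Define $\bar f(x)=\min\{1,x\ln(2e/x)\}$ for
$0<x\leq2$, and $\bar f(x)=1$ for $x>2$.

\begin{theorem}\label{thm:loss}
There is a function $c(\eta)$, tending to $1$ as $\eta\to0$, such that for all
$\eta<1/3$ and all $F>0$, with $x=F/h(\eta)$,
\begin{equation}
\eta f(x)\leq Q(\eta,F)\leq K(\eta,F)\leq c(\eta)\,\eta\bar f(x).
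\label{eq:law}
\end{equation}
For all sufficiently small $\eta$ and all $F>0$, the right-hand side is at most
$\frac94\eta f(x)$.
\end{theorem}

\noindent\textit{Proof.} Let $r=2\eta/(1-\eta)$, and let $c(\eta)$ be the
largest of
\[
\frac{h(\eta)}{\eta\ln(1/r)},\qquad
\frac{r^2+r/(1-r)}{2\eta},\qquad
\frac{-\ln(1-\eta)}{\eta}.
\]
All three tend to $1$. Put $u=re^{-a}$ with $a\geq0$. Since
$\ln C\leq ru+u/(1-r)$, Eq.~(\ref{eq:Kb}) gives
$K\leq c(\eta)\eta\,(ax+2e^{-a})$. For $x\leq2$, take $a=\ln(2/x)$. Together
with the repeaterless bound $K\leq-\ln(1-\eta)$~\cite{PLOB17,WTB17} and
(\ref{eq:lower}), this proves (\ref{eq:law}). For $x\leq1/3$ we have
$\bar f/f\leq1+\ln(2e)/\ln4<2.23$. For $x\geq1/3$ we have
$\bar f/f\leq3/\ln4<2.17$, because $f$ is increasing.\done

The ratio $\bar f/f$ tends to $1$ both as $x\to0$ and as $x\to\infty$. The
capacities are therefore asymptotic to $\eta f(x)$ whenever $\eta\to0$ together
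with either of these limits.

Suppose that a key rate $\kappa\eta$ is required, with $0<\kappa<1$ fixed and
$\eta\to0$. By (\ref{eq:law}), $x$ must stay above a positive constant, and a
large enough constant suffices. The least feedback rate is thus
$\Theta(\eta\ln(1/\eta))$. This is the order of the entropy of the list of
arrivals in a single-photon protocol.

With a mean photon budget $N_S$ and unlimited feedback, both capacities equal
$g(N_S)-g((1-\eta)N_S)$~\cite{P26,FMGL26}. By concavity, this lies between
$\eta f(N_S)$ and $\eta f(N_S)/(1-\eta)$. If both budgets are imposed, we may
take $N=\min\{N_S,x\}$ in (\ref{eq:region}). For small $\eta$, the capacities
then lie between $\eta f(N)$ and $\frac94\eta f(N)$. \textit{At high loss, a
feedback rate $F$ acts, up to a constant factor in rate, like a budget of
$F/h(\eta)$ photons per mode.} This is a counterpart of the rule in
Ref.~\cite{WHG12a} that the quantum part of a code can make use of only a
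limited number of photons.

\textit{Trading at low feedback rates}---When $\eta<1/2$, the expression
$\ln[\eta/(1-\eta)]$ in the quantum capacity formula is negative. Its magnitude
turns out to set the exchange rate between feedback and entanglement.

\begin{theorem}\label{thm:low}
Fix $0<\eta<1/2$ and let $\ell=\ln[(1-\eta)/\eta]$. As $F\to0$, both
$Q(\eta,F)$ and $K(\eta,F)$ equal
\begin{equation}
\frac{F}{\ell}\left[\ln\frac1F+O\!\left(\ln\ln\frac1F\right)\right].
\end{equation}
\end{theorem}

\noindent\textit{Proof.} Taking $u=F$ in (\ref{eq:Ka}) gives
$K\leq(F/\ell)\ln(1/F)+O(F)$.

For the lower bound, Alice sends one photon in each block of $m$ modes, with
its position maximally entangled with her memory. Bob measures the total photon
number $Y\in\{0,1\}$ of the block. Reporting $Y$ in full would be wasteful, so
he reports a noisy version $Z$. It is specified by $\Pr(Z=1)=q$ and
$\Pr(Y=1|Z=1)=1-\eta$, with $q$ small. Then $\Pr(Y=1|Z=0)=\eta-O(q)$, and
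\[
I(Y;Z)=q(1-2\eta)\ell+O(q^2).
\]
By the classical reverse Shannon theorem~\cite{BDHSW14}, shared randomness and
feedback at any rate above $I(Y;Z)$ per block give both parties a string of
$Z$'s whose joint law with the $Y$'s tends to the i.i.d.\ law in total
variation. Alice supplies the shared randomness by forward communication.

A block with $Z=1$ holds a maximally entangled state whose second half has been
erased with probability $\eta$. Hashing from Alice to Bob extracts
$(1-2\eta)\ln m$ from each such block. The entanglement rate is therefore
$q(1-2\eta)(\ln m)/m$, at feedback rate $I(Y;Z)/m$. The choices $q=1/\ln(1/F)$
and $m=\lceil I(Y;Z)/F\rceil$ give
$Q\geq(F/\ell)[\ln(1/F)-\ln\ln(1/F)-O(1)]$.\done

\textit{Discussion}---An analogy with erasures explains where $\ell$ comes
from. Treat the photons as labeled particles, and consider all the sets of
arrivals that would lead Bob to send one particular message. If each of these
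sets lets him decode the same quantum information, no-cloning forces any two of
them to overlap, say in at least $k$ photons. Frankl's random-walk argument
bounds the probability of such a family of sets by
$[\eta/(1-\eta)]^k$~\cite{F87}; see Ref.~\cite{F08} for a spectral approach to
these families. So each useful photon costs $\ell$ nats of feedback. The
analogy falls short of a proof, because Bob need not count photons, his
decoding is approximate, and one photon can carry any number of qubits.

The actual proof lets Eve build a noisy imitation of Bob's output and considers
the operator that swaps the two. The secrecy of the key makes the expectation
of this swap small, as in other converses based on
extendibility~\cite{KDWW19}. Up to normalization, the swap is also a bounded
analytic function of the noise level, and at one noise level it equals the
projector onto the range of $V_\eta^{\otimes n}$. Hadamard's three-circle
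theorem connects these facts and gives (\ref{eq:a}). The idea of analyzing such
a projector through simpler operators also appears in recent polynomial-method
proofs of strong converses in finite dimensions~\cite{poly}.

Part~(a) amounts to guessing Bob's messages. A guessing argument of this kind
cannot show that $F$ exceeds $K$, because one could guess the key instead.
Part~(b) also uses the fact that Eve's imitation rarely reproduces Bob's
messages. This replaces $L$ by $L^{1-\theta}$ and yields the factor
$\ln(1/\eta)$.

\textit{Conclusion}---We have bounded the entanglement and secret key that a
pure-loss channel can generate with a given amount of public feedback. The
bounds match in leading order at low feedback for every fixed $\eta<1/2$, and
they match within a factor $9/4$ at all feedback rates when the loss is high
enough. We have not determined the limit of $K/\eta$ at a fixed value of $x$.
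It lies between $f(x)$ and $\bar f(x)$ if it exists, and it would be
interesting to know whether the two-mode squeezed vacuum is optimal there. For
$\eta>1/2$, we do not know whether the bound (\ref{eq:Ka}) on the gain from
feedback is tight.

\appendix*
\section{Proof of Theorem 1}

\textit{Fixing the transcript}---Purify the initial states, and let each party
keep all unannounced outcomes and discarded systems coherently. This does not
change the joint state of the keys, the transcript, and $E^n$. The keys are
obtained at the end by measuring registers $X_A$ and $X_B$ in the standard
basis. Let $S_A$ and $S_B$ denote all other local registers.

Along a fixed transcript $t$, Alice's operations compose to a vector
$\ket{a_t}$ on $X_AS_AA^n$, and Bob's compose to a contraction
$G_t:B^n\to X_BS_B$. Operations on different systems commute, so the
unnormalized final vector is $G_tV\ket{a_t}$, where $V=V_\eta^{\otimes n}$. Put
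$M_t=G_t^\dagger G_t\leq I$. For every single-mode channel $\mathcal M$ from
$A$ to $B$,
\begin{align}
\sum_t\|a_t\|^2&\leq L,\label{eq:sum1}\\
\sum_t\bra{a_t}(\mathcal M^\dagger)^{\otimes n}(M_t)\ket{a_t}&=1.
\label{eq:sum2}
\end{align}
For (\ref{eq:sum1}), let Alice interact with a partner who picks each message
uniformly at random. Then $t$ occurs with probability at least $\|a_t\|^2/L$.
The summand in (\ref{eq:sum2}) is the probability of $t$ when the protocol is
run over $\mathcal M$.

\textit{A test for privacy}---The operator $T_t$ below is a form of the privacy
test of Refs.~\cite{HHHO09,WTB17}. Let $B'$ be a copy of $B$, and let $\sw$
swap $B^n$ with $B'^n$.

\begin{lemma}\label{lem:test}
There are a Hilbert space $P$ and contractions $T_t:X_AS_AB^n\to P$ such that
\begin{gather}
\sum_t\|T_tVa_t\|^2\geq(1-\varepsilon)^2,\label{eq:pass}\\
\pm\,T_t\,\sw\,T_t^\dagger\leq d^{-1}\,I^P\otimes M_t^{B'^n}.
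\label{eq:mono}
\end{gather}
\end{lemma}

\noindent\textit{Proof.} Let
$\ket{\psi_{t,i}}=\bra{i,i}^{X_AX_B}G_tV\ket{a_t}$, and let $\omega_{t,i}$ be
its marginal on $E^n$. After dephasing the transcript register, Eve's part of
the ideal state has the form $\bigoplus_t\sigma_t$, with
$\sum_t\operatorname{Tr}\sigma_t=1$. The root fidelity between the actual and
ideal states is at least $1-\varepsilon$, so
\[
d^{-1/2}\sum_{t,i}\|\sqrt{\omega_{t,i}}\sqrt{\sigma_t}\|_1\geq1-\varepsilon.
\]
Let $\ket{\chi_t}$ purify $\sigma_t$ on $PE^n$. By Uhlmann's theorem, there are
contractions $U_{t,i}:S_AS_B\to P$ with
$\bra{\chi_t}U_{t,i}\ket{\psi_{t,i}}
=\|\sqrt{\omega_{t,i}}\sqrt{\sigma_t}\|_1$. Define
\[
T_t=d^{-1/2}\sum_iU_{t,i}\bra{i,i}^{X_AX_B}G_t.
\]
Then $T_tT_t^\dagger\leq d^{-1}\sum_iU_{t,i}U_{t,i}^\dagger\leq I$ and
$\sum_t\bra{\chi_t}T_tV\ket{a_t}\geq1-\varepsilon$. The Cauchy--Schwarz
inequality gives (\ref{eq:pass}).

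Now drop the index $t$. Write $G_i=\bra{i}^{X_B}G:B^n\to S_B$, and let
$G_i':B'^n\to S_B'$ be its copy. If $\sw'$ swaps $S_B$ with $S_B'$, then
$G_i\sw G_i^\dagger=G_i'^\dagger\sw'G_i'$. Indeed, both sides send
$v\otimes v'$ to $G_iv'\otimes G_i^\dagger v$. Since $\sw$ does not act on
$X_A$, the terms of $T\sw T^\dagger$ with two different key values vanish, and
\[
T\sw T^\dagger=d^{-1}\sum_iG_i'^\dagger\,(U_i\sw'U_i^\dagger)\,G_i'.
\]
Each $U_i\sw'U_i^\dagger$ is a Hermitian contraction, and
$\sum_iG_i'^\dagger G_i'=M$. This proves (\ref{eq:mono}).\done

\textit{A swap identity}---Let $\eta\neq1/2$, $\gamma=\eta/(1-\eta)$, and
$r=\min\{\gamma,1/\gamma\}$. For each channel use, define
\[
\hat c=(\hat b-\sqrt\gamma\,\hat e)/\sqrt{1+\gamma},
\]
and let $\hat N_c$ be the total photon number of these $n$ modes. They are the
vacuum inputs of the beamsplitters, so $VV^\dagger$ is the projector onto
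$\hat N_c=0$.

Eve imitates Bob by attenuating or amplifying each of her modes, with the help
of an auxiliary mode $\hat v$:
\[
\hat b'=\begin{cases}
\sqrt\gamma\,\hat e+\sqrt{1-\gamma}\,\hat v,&\gamma<1,\\
\sqrt\gamma\,\hat e+\sqrt{\gamma-1}\,\hat v^\dagger,&\gamma>1.
\end{cases}
\]
Let $W_\mu:E^n\to B'^nE'^n$ be the resulting isometry when the auxiliary modes
are in the number state $\ket{\mu}$, $\mu\in\mathbb N_0^n$, and put
$|\mu|=\sum_j\mu_j$. For $0\leq s<1$, let $\mathcal E_s:E\to B'$ be the channel
obtained with the thermal auxiliary state $(1-s)\sum_ks^k\ket k\bra k$. For an
operator $O$ on $B'^n$,
\begin{equation}
(\mathcal E_s^\dagger)^{\otimes n}(O)
=(1-s)^n\sum_\mu s^{|\mu|}W_\mu^\dagger OW_\mu.\label{eq:Es}
\end{equation}

\begin{lemma}\label{lem:swap}
For every complex $s$ with $|s|<1$,
\begin{equation}
\left(\frac{s-r}{1-rs}\right)^{\hat N_c}
=e^{nQ_0}(1-rs)^n\sum_\mu s^{|\mu|}W_\mu^\dagger\sw W_\mu.\label{eq:id}
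\end{equation}
\end{lemma}

\noindent\textit{Proof.} Both sides are tensor powers, so take $n=1$. The map
$s\mapsto w=(s-r)/(1-rs)$ preserves the open unit disk, and the series
converges in norm there. Both sides are thus analytic, and it suffices to treat
$s\in[0,1)$.

Let $D(z)$ denote a displacement operator. Then
\[
\mathcal E_s^\dagger(D(z))
=\exp\!\left[-\frac{|1-\gamma|}{2}\,\frac{1+s}{1-s}\,|z|^2\right]
D(\sqrt\gamma z).
\]
Plancherel's formula for characteristic functions states that
$\sw=\int D(z)\otimes D(-z)\,d^2z/\pi$ when both sides are evaluated on a
product of trace-class operators. Such products determine a bounded operator.
Moreover,
$D^B(z)\otimes D^E(-\sqrt\gamma z)=D^c(\sqrt{1+\gamma}\,z)$. Rescaling $z$
gives
\[
(\mathrm{id}\otimes\mathcal E_s^\dagger)(\sw)
=\frac1{1+\gamma}\int e^{-\tau|z|^2/2}D^c(z)\,\frac{d^2z}{\pi},
\]
where
\[
\tau=\frac{1-r}{1+r}\,\frac{1+s}{1-s}=\frac{1+w}{1-w}>0.
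\]
The integral equals $(1-w)w^{\hat N_c}$, because both operators have
expectation $(1-w)e^{-(1-w)|\alpha|^2}$ in each coherent state $\ket\alpha$ of
the mode $\hat c$. Now use (\ref{eq:Es}), together with
$1-w=(1+r)(1-s)/(1-rs)$ and $(1+\gamma)/(1+r)=e^{Q_0}$.\done

\textit{Interpolating in the noise level}---Fix $u\in(0,r]$, take $\theta$ and
$C$ from (\ref{eq:theta}), and put $\Gamma=e^{nQ_0}C^n/d$.

\begin{lemma}\label{lem:three}
Let a contraction $T$ and an operator $0\leq M\leq I$ satisfy (\ref{eq:mono}),
and let $\widetilde M=(\mathcal E_u^\dagger)^{\otimes n}(M)$, an operator on
$E^n$. For every unit vector $\zeta$ on $PE^n$,
\begin{equation}
\|V^\dagger T^\dagger\zeta\|^2
\leq\big(\Gamma\bra\zeta\widetilde M\ket\zeta\big)^\theta.\label{eq:three}
\end{equation}
\end{lemma}

\noindent\textit{Proof.} The function
\[
\varphi(s)=\bra\zeta T\left(\frac{s-r}{1-rs}\right)^{\hat N_c}
T^\dagger\ket\zeta
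\]
is analytic and bounded by $1$ in the unit disk, and
$\varphi(r)=\|V^\dagger T^\dagger\zeta\|^2$. The operators $T$ and $W_\mu$ act
on different systems. On the circle $|s|=u$, Eqs.~(\ref{eq:id}),
(\ref{eq:mono}), and (\ref{eq:Es}) therefore give
\begin{align*}
|\varphi(s)|&\leq\frac{e^{nQ_0}(1+ru)^n}{d}
\sum_\mu u^{|\mu|}\bra\zeta W_\mu^\dagger MW_\mu\ket\zeta\\
&=\Gamma\bra\zeta\widetilde M\ket\zeta.
\end{align*}
Apply Hadamard's three-circle theorem with radii $u\leq r<R$, and let
$R\uparrow1$.\done

\textit{Proof of part (a)}---Since $\widetilde M_t\leq I$,
Lemma~\ref{lem:three} gives $\|T_tV\|^2\leq\Gamma^\theta$. By (\ref{eq:pass})
and (\ref{eq:sum1}), $(1-\varepsilon)^2\leq L\Gamma^\theta$.\done

\textit{Proof of part (b)}---We would like to keep the factor $\widetilde M$ in
(\ref{eq:three}) and control it by (\ref{eq:sum2}). The difficulty is that
(\ref{eq:three}) involves Eve's state \emph{conditioned} on Bob's outcome,
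whereas (\ref{eq:sum2}) does not condition on it. We resolve this by splitting
Eve's light into two equal halves and treating one half as part of the input.

Let $V_0=V_{(1+\eta)/2}^{\otimes n}:A^n\to A_1^nE_0^n$ and
$V_1=V_{\eta_1}^{\otimes n}:A_1^n\to B^nE_1^n$, where $\eta_1=2\eta/(1+\eta)$.
In each mode, $V_1V_0$ sends a fraction $\eta$ of the light to $B$ and a
fraction $(1-\eta)/2$ to each of $E_0$ and $E_1$. Hence the vector
$\xi_t=T_tV_1V_0a_t$ has the same norm as $T_tVa_t$, and it is invariant under
the exchange of $E_0^n$ and $E_1^n$.

Condition (\ref{eq:mono}) does not involve the channel, so we may apply
Lemma~\ref{lem:three} to $V_1$. For this channel,
$\eta_1/(1-\eta_1)=2\eta/(1-\eta)=r<1$. Thus $\Gamma=C^n/d$, and
$\mathcal E_u$ is an attenuator of transmissivity $r$.

Fix $t$ and a positive integer $k$. For $j=0,\ldots,k$, let $\Pi_j$ be the
spectral projector of $\widetilde M_t$ for the interval $((j-1)/k,j/k]$, and
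let $\Pi_{\leq j}=\sum_{l\leq j}\Pi_l$. Superscripts $0$ and $1$ denote copies
acting on $E_0^n$ and $E_1^n$. Applying (\ref{eq:three}) to the unit vectors in
the range of $\Pi^1_{\leq j}$ gives the operator-norm bound
\[
\|\Pi^1_{\leq j}T_tV_1\|^2\leq(\Gamma j/k)^\theta.
\]
The projector $\Pi^0_j$ commutes with $T_tV_1$. By the exchange symmetry,
\begin{align*}
\|\xi_t\|^2&=\sum_{j,l}\|\Pi^0_j\Pi^1_l\xi_t\|^2
\leq2\sum_j\|\Pi^0_j\Pi^1_{\leq j}\xi_t\|^2\\
&\leq2\sum_j(\Gamma j/k)^\theta\,\|\Pi^0_jV_0a_t\|^2.
\end{align*}
Letting $k\to\infty$ yields
\[
\|\xi_t\|^2\leq2\Gamma^\theta\int\lambda^\theta\,d\nu_t(\lambda),
\]
where $\nu_t$ is the spectral measure of $\widetilde M_t^0$ in the vector
$V_0a_t$.

The measure $\nu=\sum_t\nu_t$ has total mass at most $L$, by (\ref{eq:sum1}).
Its first moment is $1$. This is (\ref{eq:sum2}) for the channel $\mathcal M$
that consists of pure loss with transmissivity $(1-\eta)/2$ followed by
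$\mathcal E_u$. H\"older's inequality now gives
$\int\lambda^\theta d\nu\leq L^{1-\theta}$. Summing over $t$ and using
(\ref{eq:pass}), we obtain
$(1-\varepsilon)^2\leq2\Gamma^\theta L^{1-\theta}$.\done

\begin{thebibliography}{99}
\bibitem{S56} C.~E. Shannon, IRE Trans. Inf. Theory \textbf{2}(3), 8 (1956).
\bibitem{WPG07} M.~M. Wolf, D.~P\'erez-Garc\'ia, and G.~Giedke, Phys. Rev.
Lett. \textbf{98}, 130501 (2007).
\bibitem{WQ18} M.~M. Wilde and H.~Qi, IEEE Trans. Inf. Theory \textbf{64},
7802 (2018).
\bibitem{G03} F.~Grosshans \textit{et al.}, Nature \textbf{421}, 238 (2003).
\bibitem{PGBL09} S.~Pirandola, R.~Garc\'ia-Patr\'on, S.~L. Braunstein, and
S.~Lloyd, Phys. Rev. Lett. \textbf{102}, 050503 (2009); R.~Garc\'ia-Patr\'on,
S.~Pirandola, S.~Lloyd, and J.~H. Shapiro, \textit{ibid.} \textbf{102}, 210501
(2009).
\bibitem{TGW14} M.~Takeoka, S.~Guha, and M.~M. Wilde, Nat. Commun. \textbf{5},
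5235 (2014).
\bibitem{PLOB17} S.~Pirandola, R.~Laurenza, C.~Ottaviani, and L.~Banchi, Nat.
Commun. \textbf{8}, 15043 (2017).
\bibitem{WTB17} M.~M. Wilde, M.~Tomamichel, and M.~Berta, IEEE Trans. Inf.
Theory \textbf{63}, 1792 (2017).
\bibitem{P26} S.~Pirandola, \textit{Energy-constrained two-way capacities of
pure-loss and quantum-limited amplifier channels}, arXiv:2610.06832.
\bibitem{FMGL26} A.~Falco, F.~A. Mele, V.~Giovannetti, and L.~Lami,
\textit{Energy-constrained two-way capacities of the pure-loss channel},
arXiv:2610.12365.
\bibitem{WHG12a} M.~M. Wilde, P.~Hayden, and S.~Guha, \textit{Information
trade-offs for optical quantum communication}, Phys. Rev. Lett. \textbf{108},
140501 (2012); arXiv:1206.4886.
\bibitem{WHG12b} M.~M. Wilde, P.~Hayden, and S.~Guha, Phys. Rev. A
\textbf{86}, 062306 (2012); arXiv:1105.0119.
\bibitem{CN00} I.~Csisz\'ar and P.~Narayan, IEEE Trans. Inf. Theory
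\textbf{46}, 344 (2000).
\bibitem{T13} H.~Tyagi, IEEE Trans. Inf. Theory \textbf{59}, 5627 (2013).
\bibitem{LCV17} J.~Liu, P.~Cuff, and S.~Verd\'u, IEEE Trans. Inf. Theory
\textbf{63}, 7358 (2017).
\bibitem{DW05} I.~Devetak and A.~Winter, Proc. R. Soc. A \textbf{461}, 207
(2005).
\bibitem{HOW07} M.~Horodecki, J.~Oppenheim, and A.~Winter, Commun. Math. Phys.
\textbf{269}, 107 (2007).
\bibitem{W16} A.~Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{W26} M.~M. Wilde, \textit{Strong converse for the quantum capacity of
the pure-loss bosonic channel}, arXiv:2609.16608.
\bibitem{BDHSW14} C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and
A.~Winter, IEEE Trans. Inf. Theory \textbf{60}, 2926 (2014).
\bibitem{F87} P.~Frankl, \textit{The shifting technique in extremal set
theory}, in \textit{Surveys in Combinatorics 1987} (Cambridge University
Press, 1987), p.~81.
\bibitem{F08} E.~Friedgut, Combinatorica \textbf{28}, 503 (2008).
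\bibitem{KDWW19} E.~Kaur, S.~Das, M.~M. Wilde, and A.~Winter, Phys. Rev. Lett.
\textbf{123}, 070502 (2019).
\bibitem{poly} See the 2026 preprints on strong converses for the quantum
capacity by Kondra \textit{et al.}\ and by Beigi and Tomamichel. This
attribution is from memory, and no result of those papers is used here.
\bibitem{HHHO09} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim,
IEEE Trans. Inf. Theory \textbf{55}, 1898 (2009).
\end{thebibliography}

\end{document}
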